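# Constant-Loss Rounding and Learning-Augmented Algorithms for Online Facility Location with Non-Uniform Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers online metric facility location with non-uniform opening costs, where each client comes with $k$ suggested facilities. The best known integral algorithm rounds a fractional solution online and loses a factor of $O(\log\log\Delta)$, where $\Delta$ is the aspect ratio (Lattanzi, Panigrahi, and Svensson 2026). We first give a randomized online rounding with loss less than $5.04$, even when the candidate sites arrive online. We then show that the optimal deterministic loss in that model is $\Theta(\log\log\Delta)$, and that it is constant when the sites are known in advance. Finally, we obtain a randomized learning-augmented algorithm that is $(\ln k+\ln\ln k+8)$-consistent. With arriving sites this is optimal up to an additive constant, while the optimal deterministic consistency is exactly $k$. For each $\lambda\in(0,1]$, giving up a factor $1+\lambda$ in consistency also keeps the algorithm within a factor $1+1/\lambda$ of any chosen online algorithm.

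## 1 Introduction

Facility location models a basic choice in clustering: a new center has a price, but it shortens the distances from nearby points to their centers. In the online problem (Meyerson 2001), clients arrive one at a time and each must be connected at once to an open facility. We focus on non-uniform costs, where every candidate site has its own price.

Without advice, the optimal competitive ratio for $n$ clients is $\Theta(\log n/\log\log n)$ (Fotakis 2008). Learned models can help by suggesting where to serve each client, but different models may disagree, and all of them may be wrong. An algorithm that receives $k$ suggestions per client is therefore judged by two quantities. Its **consistency** compares it with the best solution assembled from the suggestions. Its **robustness** compares it with the offline optimum.

Anand et al. (2022) gave an $O(\log k)$-consistent algorithm whose output is fractional. Lattanzi, Panigrahi, and Svensson (2026) showed how to round such an output online. Their loss is constant for uniform costs. For non-uniform costs their rounding is randomized and loses $O(\log\log\Delta)$, which gives consistency $O(\log k\log\log\Delta)$. This leaves open whether non-uniform costs admit a constant loss, and hence integral $O(\log k)$-consistency.

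Our first result answers this question positively. The rounding opens every site with probability at most its fractional value. Whenever a requested ball has fractional mass one, some site within five times its radius is open with certainty. The algorithm never looks at the opening costs.

**Table 1.** Results for non-uniform costs. Upper bounds for arriving sites also hold for known sites.

| Algorithm type | Rounding loss | Consistency |
|---|---|---|
| Randomized (Lattanzi et al. 2026) | $O(\log\log\Delta)$ | $O(\log k\log\log\Delta)$ |
| Randomized, arriving sites (this paper) | $<5.04$ | $\ln k+\ln\ln k\pm O(1)$, tight |
| Deterministic, arriving sites (this paper) | $\Theta(\log\log\Delta)$ | exactly $k$ |
| Deterministic, known sites (this paper) | $\le 25$ | $\Theta(\log k)$ |

Our second result determines when randomness is needed. If all sites are known in advance, a deterministic rounding has constant loss. If sites are revealed over time, every deterministic rounding loses $\Omega(\log\log\Delta)$, and we match this bound.

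Finally, we combine the rounding with a fractional process driven by the suggestions. Since the rounding preserves opening costs, integrality adds only $5$ to the consistency bound. Our contributions are as follows.

1. We give a randomized online rounding with loss $5/(1-e^{-5})<5.04$.
2. We give a deterministic rounding with loss $25$ for known sites, and prove that the optimal deterministic loss for arriving sites is $\Theta(\log\log\Delta)$.
3. We give a $(\ln k+\ln\ln k+8)$-consistent algorithm and a robust version of it. For arriving sites we prove a lower bound of $\ln k+\ln\ln k-1$.
4. We show that the optimal deterministic consistency is $k$ for arriving sites and $\Theta(\log k)$ for known sites.

## 2 Related Work

Learning-augmented online algorithms were developed by Lykouris and Vassilvitskii (2021) and by Purohit, Svitkina, and Kumar (2018). Bamas, Maggiori, and Svensson (2020) brought advice into the primal-dual method. We review the three lines of work closest to ours.

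**Facility Location with Predictions.** Jiang et al. (2022) and Fotakis et al. (2025) bound the competitive ratio in terms of the error of one predicted facility per client. Almanza et al. (2021) study several predicted sets of facilities. We use the multiple-prediction benchmark of Anand et al. (2022). Our fractional process combines their advice-driven multiplicative update (see also Buchbinder and Naor 2009) with the dual ascent of Jain and Vazirani (2001). Our robustness step is a switching rule in the style of Mahdian, Nazerzadeh, and Saberi (2012).

**Rounding.** Offline, one filters the fractional solution into balls and processes them by increasing radius (Lin and Vitter 1992; Shmoys, Tardos, and Aardal 1997). We use the same filtering, but the order is unavailable online because small balls may follow large ones. Maintaining an explicit distribution over solutions is a familiar online technique (e.g., Bansal, Buchbinder, and Naor 2012). The new ingredient here is the disjointness property in Lemma 2. For a single cost class, our Lemma 3 recovers the constant loss of Lattanzi et al. (2026).

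**Parking Permits.** Meyerson (2005) introduced the parking permit problem. For $k$ permit types, Coester and Turoczy (2026) proved that its deterministic ratio is $k$ and its randomized ratio is $\ln k+\ln\ln k+O(1)$. Our lower bounds for arriving sites embed permit instances into a line metric. The adversaries are of Meyerson's type, and the recurrence in Lemma 8 is due to Coester and Turoczy. We prove in full the finite versions that we need.

## 3 Preliminaries

**Online Facility Location.** Sites and clients lie in a metric space with distance $d$, and may share locations. Site $f$ has opening cost $c_f>0$. At step $t=1,\dots,n$, finitely many new sites are revealed and then client $v_t$ arrives. The algorithm may open revealed sites and must assign $v_t$ to an open site. Both decisions are final. The cost is the sum of the opening costs and the assignment distances.

We call this general model *arriving sites*. In the special case of *known sites*, all sites are revealed at step $1$. We write $B(v,r)$ for the set of sites revealed so far within distance $r$ of $v$. Let $\Delta_t$ be the ratio of the largest to the smallest nonzero distance among the sites and clients seen by step $t$, raised to $4$ if it is smaller or undefined. Put $\Delta=\Delta_n$.

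**Fractional Solutions.** For a vector $y$ indexed by sites, write $y(S)=\sum_{f\in S}y_f$ and $c(y)=\sum_f c_fy_f$. An online fractional solution supplies at step $t$ a vector $y^t\ge y^{t-1}$ on the revealed sites, where $y^0=0$, and a probability vector $x_t\le y^t$. Its cost is
$$c(y^n)+\sum_t C_t,\qquad C_t=\sum_f x_{t,f}\,d(v_t,f).$$
An online rounding has *loss* $\rho$ if its expected cost is always at most $\rho$ times this value.

**Advice.** Fix $k\ge2$. Client $v_t$ comes with a nonempty set $P_t$ of at most $k$ revealed sites. Let $\mathrm{ADV}$ be the cheapest solution that assigns each $v_t$ to a site of $P_t$. It may follow a different predictor for every client, so it costs no more than the best single predictor.

**Performance Guarantees.** Let $\mathrm{OPT}$ be the cheapest solution that assigns each client to a site revealed by its arrival. An algorithm is *$\gamma$-consistent* if its expected cost is at most $\gamma\,\mathrm{cost}(\mathrm{ADV})$ on every input. It is *$\rho$-robust*, or *$\rho$-competitive*, if the same holds with $\rho\,\mathrm{cost}(\mathrm{OPT})$. The adversary is oblivious.

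**Ball Requests.** A *ball request* is a triple $(v_t,r_t,y^t)$ such that $B_t=B(v_t,r_t)$, evaluated at step $t$, satisfies $y^t(B_t)\ge1$. The vectors $y^t$ are nonnegative, nondecreasing in $t$, and supported on revealed sites. An *$(a,b)$-rounding* is an online procedure for ball requests with two properties:

- after request $t$, it always has an open site within distance $br_t$ of $v_t$;
- its expected opening cost is at most $a\,c(y^n)$.

Standard filtering turns such a procedure into a rounding of fractional solutions (Lemma 1).

**The Classical Benchmark.** We use the following result only to state a concrete robustness bound.

**Theorem 1** (Fotakis 2008). *With known sites and non-uniform costs, there is a deterministic $O(\log n/\log\log n)$-competitive algorithm.*

## 4 Randomized Rounding Algorithm

In this section we present a $(1,5)$-rounding. It rests on two notions, seed sets and leaders.

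**Seed Sets and Leaders.** The algorithm draws one uniform seed $U\in[0,1)$. For each site $f$ it maintains a growing set $S_f\subseteq[0,1)$ that does not depend on $U$. Site $f$ is open exactly when $U\in S_f$, so the length $|S_f|$ is its opening probability.

Request $t$ is a *follower* if some earlier leader $s$ has $r_s\le r_t$ and $B_s\cap B_t\neq\emptyset$. Otherwise it is a *leader*.

**Algorithm Description.** Seed Partition (SP), given in Algorithm 1, ignores followers. A leader collects the seeds for which nothing is open within three times its radius. It distributes these seeds among the sites of its own ball.

> **Algorithm 1: Seed Partition (SP)**
>
> Draw $U\sim\mathrm{Unif}[0,1)$. Every $S_f$ starts empty. On each request $t$ that is a leader:
>
> 1. Set $Z_t=[0,1)\setminus\bigcup_{f\in B(v_t,3r_t)}S_f$.
> 2. Cut $Z_t$ from left to right into pieces $Z_{t,f}$, $f\in B_t$, with $|Z_{t,f}|\le y^t_f-|S_f|$.
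> 3. For each $f\in B_t$, add $Z_{t,f}$ to $S_f$, and open $f$ if $U\in Z_{t,f}$.

**Theorem 2.** *With arriving sites, SP is a $(1,5)$-rounding that opens each site $f$ with probability at most $y^n_f$. Consequently, there is a randomized online rounding with loss $5/(1-e^{-5})<5.04$.*

*Proof sketch.* The main point is that step 2 is feasible. Every earlier leader whose ball meets $B_t$ has a larger radius, so its tripled ball covers $B_t$. Hence no seed has two open sites in $B_t$, and the seed sets in $B_t$ are disjoint. The seeds still to be served therefore have length at most $1-\sum_{f\in B_t}|S_f|$, which is at most the unused mass of $B_t$. ∎

Complete proofs of Theorems 2–7 are in the supplementary material.

**Remark 1.** Some formulations let both the fractional and the integral solution reconnect old clients. Our rounding guarantees hold there as well, because after each step we can issue a new ball request for every client seen so far.

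## 5 Deterministic Rounding Algorithms

In this section we give two deterministic roundings and a lower bound. Both roundings use a subroutine that controls the number of opened sites.

**Algorithm Description.** Repair (Algorithm 2) may open sites only from a set $A$, and every ball sent to it must meet $A$. It records in $w$ the mass already used to pay for openings.

> **Algorithm 2: Repair($A$)**
>
> Start with $O=\emptyset$ and $w=0$. On each request with $d(v_t,O)>9r_t$, where $d(v,\emptyset)=\infty$:
>
> 1. Increase $w$ on $B_t$ by a total of $1/2$, keeping $w\le y^t$.
> 2. Put $W=B(v_t,3r_t)$. For each revealed $g\in A$, let $R(g)=\min\{R\ge0: w(W\cap B(g,R))\ge1/2\}$.
> 3. Open one site of $A\cap B_t$ and one minimizer $g^\star$ of $R$. Add both to $O$.

Site $f$ has *class* $j$ if $2^{j-1}<c_f\le2^j$. We run one copy of Repair per class, with $A$ equal to that class.

With known sites, request $t$ goes to copy $j$, where $j$ is the lowest class present in $B_t$. This copy sees $y^t$ restricted to the classes $j$ and above.

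With arriving sites, first shrink $r_t$ to $\max_{f\in B_t}d(v_t,f)$, which leaves $B_t$ unchanged. Ignore the request if a site within $9r_t$ is open. Otherwise set
$$K_t=\lceil 2\log_2(2+\log_4\Delta_t)\rceil,$$
and let $\sigma$ be the largest integer such that the classes $\sigma$ and above have mass at least $1/2$ in $B_t$.

- If $B_t$ contains a site of class at most $\sigma-K_t$, open it. We call this a *cheap step*.
- Otherwise, choose a class $j$ with mass at least $1/(2K_t)$ in $B_t$ and send the request to copy $j$. This copy sees $2K_ty^t$ restricted to class $j$.

**Theorem 3.** *The first procedure is a deterministic $(16,9)$-rounding for known sites and yields loss $25$. The second is a deterministic $(16K_n+8,9)$-rounding for arriving sites and yields loss $O(\log\log\Delta)$.*

*Proof sketch.* Repair keeps an open site near every ball that meets $A$ and holds half a unit of used mass. An unserved request therefore contains half a unit of unused mass, which pays for two openings. With known sites, the charges to one site from different copies form a geometric series. With arriving sites, a site lies in the balls of $O(\log\Delta)$ cheap steps, and the discount $2^{-K_t}$ makes their charges summable. ∎

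**Lower Bound.** The second guarantee is tight up to a constant factor.

**Theorem 4.** *With arriving sites, every deterministic online rounding has loss $\Omega(\log\log\Delta)$, even on the line.*

*Proof sketch.* The fractional solution spreads one unit over $k$ sites with geometrically increasing costs. When the algorithm opens one of them, the adversary moves to a finer scale at which that site and the cheaper ones are too far away. Replacing them costs the fractional solution an $O(1/k)$ fraction of what the algorithm paid. In total $4^{k-1}$ scales suffice. ∎

## 6 Learning-Augmented Algorithms

In this section we turn the suggestions into ball requests and round them.

**Growth Radius.** Set $\delta=1/(k\ln k)$ and $\mu=\ln(1+1/\delta)$, and write $(s)_+=\max\{s,0\}$. Given the current vector $y$ and client $v_t$, define for $f\in P_t$ and $r\ge0$
$$y_f(r)=(y_f+\delta)\exp\!\Big(\frac{\mu\,(r-d(v_t,f))_+}{c_f}\Big)-\delta .$$
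The *growth radius* $r_t$ is the least $r\ge0$ with $\sum_{f\in P_t\cap B(v_t,r)}y_f(r)\ge1$. It exists because this sum is nondecreasing, right-continuous and unbounded.

**Algorithm Description.** Learning-Augmented Growth (LA-G) takes an $(a,b)$-rounding, a trust parameter $\lambda\in[0,1]$, and a fallback online algorithm $\mathcal A$. It simulates $\mathcal A$ on all clients with independent randomness. Let $\mathrm{cost}_t(\mathcal A)$ be the cost of $\mathcal A$ after step $t$, and put
$$\Gamma=a\mu(1+k\delta)+b .$$
A smaller $\lambda$ expresses more trust in the advice. At $\lambda=0$ the fallback is never used.

> **Algorithm 3: Learning-Augmented Growth (LA-G)**
>
> Start with $y=0$ and $D=0$. For each client $v_t$, compute $r_t$.
>
> 1. If $\lambda\Gamma(D+r_t)\le\mathrm{cost}_t(\mathcal A)$, *accept* the step. Set $y_f\leftarrow y_f(r_t)$ for $f\in P_t$ and $D\leftarrow D+r_t$. Send $(v_t,r_t,y)$ to the rounding, and assign $v_t$ to the nearest open site.
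> 2. Otherwise *reject* the step. Open the site that $\mathcal A$ uses for $v_t$, and assign $v_t$ to it.

**Theorem 5.** *LA-G is $(1+\lambda)\Gamma$-consistent. For $\lambda>0$, its expected cost is also at most $(1+1/\lambda)\,\mathbb E[\mathrm{cost}(\mathcal A)]$. With SP as the rounding,*
$$\Gamma\le\ln k+\ln\ln k+8 .$$
*With known sites and the deterministic $(16,9)$-rounding, $\Gamma=O(\log k)$.*

*Proof sketch.* The growth radii form a feasible dual solution, so their sum is at most $\mathrm{cost}(\mathrm{ADV})$. An accepted step adds at most $\mu(1+k\delta)r_t$ to $c(y)$ and has connection cost at most $br_t$. The acceptance test balances the resulting bound $\Gamma D$ against the cost of the fallback. ∎

With known sites, taking $\mathcal A$ from Theorem 1 gives robustness $O(\lambda^{-1}\log n/\log\log n)$.

**Remark 2.** Anand et al. (2022) also allow suggestions that are themselves fractional. Theorem 2 applies to any online fractional solution, so it makes their $O(\log k)$ guarantee integral in that setting too.

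**Lower Bounds.** With arriving sites, both growing terms in Theorem 5 are necessary, and so is randomization.

**Theorem 6.** *Every randomized algorithm has consistency at least $\ln k+\ln\ln k-1$ with arriving sites, and at least $\frac12\lfloor\log_2k\rfloor$ with known sites.*

**Theorem 7.** *With arriving sites, the optimal consistency of a deterministic algorithm is exactly $k$.*

The lower bounds for arriving sites use the same instances as Theorem 4. The bound for known sites uses the tree of Fotakis (2008), with its leaves as the suggestions.

## 7 Conclusion

We showed that fractional facility location with non-uniform costs can be rounded online with constant loss, and that this requires randomness only when sites arrive online. In that model we determined the optimal consistency with $k$ suggestions, exactly for deterministic algorithms and up to an additive constant for randomized ones. The best constant for the rounding loss remains open. So does the leading constant of the consistency when sites are known.

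# Supplementary Material

## Proof of Theorem 2

We begin with the filtering step of Lin and Vitter (1992) and Shmoys et al. (1997).

**Lemma 1.** *For each $\alpha\in(0,1)$, an $(a,b)$-rounding yields an online rounding with loss $\max\{a/\alpha,\,b/(1-\alpha)\}$ and no additional randomness. With a random $\alpha$, it yields loss $b/(1-e^{-b/a})$.*

*Proof.* Let $r_t(\alpha)$ be the least $r$ with $x_t(B(v_t,r))\ge\alpha$. Since $x_t\le y^t$, the triples $(v_t,r_t(\alpha),y^t/\alpha)$ are ball requests. Send them to the $(a,b)$-rounding and assign each client to its nearest open site. The expected cost is at most
$$\frac a\alpha\,c(y^n)+b\sum_t r_t(\alpha).$$
The function $r_t(\cdot)$ is the quantile function of the distance under $x_t$. It is nondecreasing and has integral $C_t$ over $(0,1)$. Hence $(1-\alpha)r_t(\alpha)\le C_t$, which gives the first claim.

For the second claim, put $\beta=e^{-b/a}$ and draw $\alpha$ uniformly from $[\beta,1]$ once, at the start. Then
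$$\mathbb E\Big[\frac a\alpha\Big]=\frac{a\ln(1/\beta)}{1-\beta}=\frac b{1-\beta},\qquad \mathbb E[b\,r_t(\alpha)]\le\frac{b\,C_t}{1-\beta}.\qquad∎$$

**Lemma 2.** *Suppose SP has processed requests $1,\dots,t-1$ and request $t$ is a leader. Then the sets $S_f$, $f\in B_t$, are pairwise disjoint.*

*Proof.* Suppose $u\in S_f\cap S_g$ for distinct $f,g\in B_t$. One leader gives a seed to at most one site. So, after exchanging names if necessary, $u$ was added to $S_f$ by a leader $s$ and to $S_g$ by a leader $s'$ with $s<s'<t$.

We have $g\in B_{s'}\cap B_t$. Since $t$ is a leader, $r_t<r_{s'}$. Therefore
$$d(v_{s'},f)\le d(v_{s'},g)+d(g,v_t)+d(v_t,f)\le r_{s'}+2r_t<3r_{s'} .$$
When $s'$ was processed, site $f$ was already revealed and $u$ was already in $S_f$. Thus $u\notin Z_{s'}$, which contradicts the choice of $s'$. ∎

*Proof of Theorem 2.* We show by induction that step 2 is feasible and that $|S_f|\le y^t_f$ after request $t$. Before a leader $t$ is processed, all capacities $y^t_f-|S_f|$ are nonnegative because $y^t\ge y^{t-1}$. By Lemma 2,
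$$|Z_t|\le1-\Big|\bigcup_{f\in B_t}S_f\Big|=1-\sum_{f\in B_t}|S_f|\le\sum_{f\in B_t}\big(y^t_f-|S_f|\big).$$
So the required partition exists, and it preserves the bound. The sets do not depend on $U$, so site $f$ is opened with probability $|S_f|\le y^n_f$.

After a leader $s$ is processed, every seed has an open site within $3r_s$ of $v_s$. If $t$ is a follower because of leader $s$, then $d(v_t,v_s)\le r_t+r_s$. Hence an open site lies within $r_t+4r_s\le5r_t$ of $v_t$.

Thus SP is a $(1,5)$-rounding, and Lemma 1 gives loss $5/(1-e^{-5})$. ∎

Each leader creates at most one new cut point per site. The seed sets are therefore unions of polynomially many intervals, and SP uses polynomially many arithmetic operations.

## Proof of Theorem 3

**Lemma 3.** *Suppose every requested ball meets $A$. Suppose also that either all of $A$ is revealed at the start, or every $y^t$ is supported on $A$. Then Repair is well defined, has $d(v_t,O)\le9r_t$ after request $t$, and opens at most $4\sum_fy^n_f$ sites.*

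*Proof.* We maintain the following invariant for every point $v$ of the metric space and every $r\ge0$:

> (I) If $B(v,r)$ meets $A$ and $w(B(v,r))\ge1/2$, then $d(v,O)\le3r$.

It holds initially because $w=0$. Revealing sites changes no $w$-mass. It also cannot make a ball of positive $w$-mass meet $A$ for the first time: either no site of $A$ is new, or $w$ is supported on $A$. So revealing sites preserves (I).

Consider a request with $d(v_t,O)>9r_t$. The ball $W=B(v_t,3r_t)$ meets $A$, so (I) gives $w(W)<1/2$. Hence $y^t(B_t)-w(B_t)>1/2$, and step 1 is feasible. After step 1 we have $1/2\le w(W)<1$, so $R(g)$ is well defined.

Now take a ball $B(v,r)$ that satisfies the premise of (I) after the update. There are three cases.

- It is disjoint from $B_t$. Then its mass is unchanged, and the old invariant applies.
- It meets $B_t$ and $r\ge r_t$. Then the site opened in $B_t$ is within $r+2r_t\le3r$ of $v$.
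- It meets $B_t$ and $r<r_t$. Then $B(v,r)\subseteq W$. Any $g\in A\cap B(v,r)$ has $R(g)\le2r$, so $R(g^\star)\le2r$. The sets $B(v,r)$ and $W\cap B(g^\star,R(g^\star))$ lie in $W$ and each has mass at least $1/2$. Since $w(W)<1$, they intersect, and so $d(v,g^\star)\le3r$.

Thus (I) is preserved. The distance guarantee follows from step 3. Each update opens at most two sites and adds $1/2$ to the total mass of $w\le y^n$, which gives the count. ∎

**Known Sites.** Let $j(f)$ be the class of $f$. A ball sent to copy $j$ contains a site of class $j$ and none of a lower class. It therefore has mass at least $1$ under the restricted vector, and Lemma 3 applies. The total opening cost is at most
$$\sum_j2^j\cdot4\sum_{f:\,j(f)\ge j}y^n_f=8\sum_f2^{j(f)}y^n_f\le16\,c(y^n).$$
Lemma 1 with $\alpha=16/25$ gives loss $25$.

**Arriving Sites.** Consider a request that is neither ignored nor cheap. The classes above $\sigma$ have mass less than $1/2$ in $B_t$, and the classes $\sigma-K_t$ and below are absent. So one of the remaining $K_t$ classes has mass at least $1/(2K_t)$, and the procedure is well defined.

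The vectors seen by copy $j$ are nondecreasing, because $K_t$ is, and they are supported on class $j$. By Lemma 3, the copies together pay at most
$$\sum_j2^j\cdot4\cdot2K_n\sum_{f:\,j(f)=j}y^n_f\le16K_n\,c(y^n).$$

In a cheap step, the definition of $\sigma$ gives $\sum_{f\in B_t}c_fy^t_f\ge2^{\sigma-2}$. The step therefore pays at most
$$2^{\sigma-K_t}\le4\cdot2^{-K_t}\sum_{f\in B_t}c_fy^n_f .$$

Fix a site $f$, and let $t_1<t_2<\cdots$ be the cheap steps whose balls contain $f$. The site opened at step $t_i$ is within $r_{t_{i+1}}+2r_{t_i}$ of $v_{t_{i+1}}$. Request $t_{i+1}$ was not ignored, so this quantity exceeds $9r_{t_{i+1}}$. Hence $r_{t_{i+1}}<r_{t_i}/4$.

For $i\ge2$, the radii $r_{t_1},\dots,r_{t_{i-1}}$ are therefore positive client–site distances, and $\Delta_{t_i}\ge4^{i-2}$. It follows that $2^{-K_{t_i}}\le1/i^2$ for all $i\ge1$. All cheap steps together pay at most $4\,c(y^n)\sum_i i^{-2}\le8\,c(y^n)$.

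Every request ends with an open site within $9r_t$, so the procedure is a $(16K_n+8,9)$-rounding. Lemma 1 with $\alpha=1/2$ gives loss $O(\log\log\Delta)$, without advance knowledge of $\Delta$. ∎

## Proof of Theorem 4

**Block Instances.** Fix integers $k,L,M,N\ge2$ and put $T=N^{k-1}$. We call $0,\dots,T-1$ *days*. For $j=1,\dots,k$, partition the days into consecutive *blocks of type $j$*, each of length $N^{j-1}$. A block of type $j\ge2$ has $N$ *children* of type $j-1$. A block of type $j$ with last day $q$ has its own site, which costs $M^{j-1}$ and lies at position $L^{-q-1}$ on the real line.

An instance is given by an increasing sequence of *active* days. On active day $\ell$, the sites of the $k$ blocks containing $\ell$ are called *current*. Those not yet revealed are revealed. Then $L^\ell$ clients arrive at position $0$, each with the current sites as its suggestions. A block is *touched* if it contains an active day.

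**Lemma 4.** *Assigning the clients of an active day to current sites costs at most $1/L$ in total. An algorithm with no current site open at the end of that day has paid at least $1$ to connect them.*

*Proof.* On day $\ell$, a current site has $q\ge\ell$, so its distance from $0$ is at most $L^{-\ell-1}$. Every other revealed site has $q\le\ell-1$, so its distance is at least $L^{-\ell}$. Multiply by $L^\ell$. ∎

Let $\mathrm{SOL}_j$ be the solution that always uses the current site of type $j$.

**Lemma 5.** *Let $N=M^2$. For every deterministic algorithm there is a block instance on which its cost $Q$ is positive and*
$$\frac1k\sum_{j=1}^k\mathrm{cost}(\mathrm{SOL}_j)\le\Big(\frac1k\Big(\frac M{M-1}\Big)^2+\frac1L\Big)Q .$$

*Proof.* Day $0$ is active. At the end of active day $\ell$, let $J(\ell)$ be the largest type whose current site is open, or $1$ if there is none. The next active day is the first day after the block of type $J(\ell)$ containing $\ell$. The instance ends when that day would be $T$.

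Let $b_i$ be the number of active days with $J(\ell)=i$. Different active days select different blocks. By Lemma 4, a day with no open current site costs at least $1$ in connections. Hence
$$Q\ge\sum_iM^{i-1}b_i\ge1 .$$

Let $n_j$ be the number of touched blocks of type $j$, so that $n_1=\sum_ib_i\le Q$. Any two blocks are nested or disjoint, so every touched block is entered on its first day. If a touched block of type $j\ge2$ has no active day with $J(\ell)\ge j$, then none of its children is skipped. Therefore
$$n_j\le\sum_{i\ge j}b_i+\frac{n_{j-1}}N\qquad(j\ge2).$$
Put $\Phi=\sum_jM^{j-1}n_j$. Multiplying by $M^{j-1}$ and summing gives
$$\Phi\le\frac M{M-1}\,Q+\frac MN\,\Phi .$$
Since $N=M^2$, we get $\Phi\le(M/(M-1))^2Q$. Finally, Lemma 4 gives $\mathrm{cost}(\mathrm{SOL}_j)\le M^{j-1}n_j+n_1/L$. Averaging over $j$ proves the claim. ∎

*Proof of Theorem 4.* Give every site mass $1/k$ when it is revealed, and split every client equally among the current sites. This is an online fractional solution, and its cost is the average in Lemma 5. A deterministic rounding of it is a deterministic algorithm for block instances.

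With $M=2$, $N=4$ and $L=k$, Lemma 5 shows that the loss is at least $k/5$. The aspect ratio is at most $L^T=k^{4^{k-1}}\le2^{2^{3k}}$. For a given large $\Delta$, take $k=\lfloor\frac13\log_2\log_2\Delta\rfloor$. ∎

## Proof of Theorem 5

**Lemma 6.** *Start from $y=0$ and apply the update $y_f\leftarrow y_f(r_t)$, $f\in P_t$, along any subsequence $I$ of the clients. Then*
$$c(y)\le\mu(1+k\delta)\sum_{t\in I}r_t\qquad\text{and}\qquad\sum_{t\in I}r_t\le\mathrm{cost}(\mathrm{ADV}).$$

*Proof.* Consider one update. For all but finitely many $r<r_t$, the minimality of $r_t$ gives
$$\frac{\mathrm d}{\mathrm dr}\sum_{f\in P_t}c_fy_f(r)=\mu\sum_{f\in P_t\cap B(v_t,r)}(y_f(r)+\delta)\le\mu(1+k\delta).$$
Integrating over $[0,r_t]$ and summing over $t$ proves the first inequality.

If $y_f$ grows in step $t$, then $d(v_t,f)<r_t$, and $y_f(r)<1$ for $d(v_t,f)\le r<r_t$. By continuity $y_f(r_t)\le1$. So $y_f\le1$ at all times. The updates multiply $y_f+\delta$, which yields
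$$\delta\exp\Big(\frac\mu{c_f}\sum_{t\in I:\,f\in P_t}(r_t-d(v_t,f))_+\Big)=y_f+\delta\le1+\delta .$$
Since $\mu=\ln(1+1/\delta)$, we obtain
$$\sum_{t\in I:\,f\in P_t}(r_t-d(v_t,f))_+\le c_f\qquad\text{for every site }f.\tag{S1}$$

Let $f_t\in P_t$ be the site that ADV uses for $v_t$. We have $r_t\le d(v_t,f_t)+(r_t-d(v_t,f_t))_+$. Summed over $t\in I$, the first terms are at most the connection cost of ADV. By (S1), the second terms are at most its opening cost. ∎

*Proof of Theorem 5.* Condition on the randomness of $\mathcal A$. This fixes the accepted steps and the requests sent to the rounding, independently of the rounding's own randomness. These are ball requests by the definition of $r_t$. Let $D$ denote the final sum of the accepted radii. By Lemma 6, the accepted steps have expected cost at most $a\,c(y)+bD\le\Gamma D$.

If some step is rejected, let $\tau$ be the last one. All rejected steps together cost at most $\mathrm{cost}_\tau(\mathcal A)$, because they copy openings and assignments that $\mathcal A$ has made by step $\tau$.

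**Consistency.** Lemma 6 gives $D\le\mathrm{cost}(\mathrm{ADV})$. Let $D'$ be the sum of the accepted radii before $\tau$. Applying Lemma 6 to those accepted steps followed by $\tau$ gives $D'+r_\tau\le\mathrm{cost}(\mathrm{ADV})$. Since $\tau$ was rejected,
$$\mathrm{cost}_\tau(\mathcal A)<\lambda\Gamma(D'+r_\tau)\le\lambda\Gamma\,\mathrm{cost}(\mathrm{ADV}).$$
The total expected cost is thus at most $(1+\lambda)\Gamma\,\mathrm{cost}(\mathrm{ADV})$.

**Robustness.** Let $\lambda>0$. Either $D=0$, or the test at the last accepted step gives $\Gamma D\le\mathrm{cost}(\mathcal A)/\lambda$. The rejected steps add at most $\mathrm{cost}(\mathcal A)$. Removing the conditioning proves both guarantees.

**The Value of $\Gamma$.** For $k\ge2$ we have $k\ln k\ge1$ and $1+k\ln k\le k^2$. Hence
$$\mu(1+k\delta)=\ln(1+k\ln k)+\frac{\ln(1+k\ln k)}{\ln k}\le\ln(k\ln k)+3 .$$
Substituting $(a,b)=(1,5)$ and $(a,b)=(16,9)$ completes the proof. ∎

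## Proof of Theorem 6

In both models we give a distribution with finite support and compare the expected cost of an arbitrary deterministic algorithm with $\mathbb E[\mathrm{cost}(\mathrm{ADV})]$. Averaging over the algorithm's coins extends the bound to randomized algorithms.

**Arriving Sites.** We use block instances. Put $p=1-1/M$. For each block of type at least $2$, independently draw $G\in\{1,\dots,N\}$ with $\Pr[G>i]=p^i$ for $0\le i<N$. The block of type $k$ is touched, and within any touched block exactly the first $G$ children are touched. This determines the active days.

Let $\nu=\mathbb E[G]=M(1-p^N)\le M$. A touched block of type $j$ contains $\nu^{j-1}$ active days in expectation.

**Lemma 7.** *Every deterministic algorithm has expected cost at least $\nu^{k-1}$.*

*Proof.* Condition on the history through an active day $\ell$. Let $e_j$ be the expected number of active days from $\ell$ to the end of its block of type $j$, including $\ell$. Then $e_1=1$.

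For a block containing $\ell$, the history tells us only that its variable $G$ is at least the index of the current child. The expected number of later touched children is therefore at most $\sum_{i\ge1}p^i=M-1$. The variables inside those children are independent of this number and of the history. Hence $e_j\le e_{j-1}+(M-1)M^{j-2}$, and by induction $e_j\le M^{j-1}$.

Say that a site *covers* an active day if it is current and open at the end of that day. A site cannot be opened before its block begins, and it covers nothing if opened after its block ends. So at the moment a site is opened, the expected number of days it will cover is at most its cost. By Lemma 4, each uncovered active day costs at least $1$. The expected cost is thus at least the expected number of active days. ∎

Following Coester and Turoczy (2026), define $s_1=1$ and $s_{j+1}=s_j/(1-e^{-s_j})$.

**Lemma 8.** $\displaystyle\mathbb E[\mathrm{cost}(\mathrm{ADV})]\le M^{k-1}\Big(\frac1{s_k}+\frac{k-1}M+\frac1L\Big)$.

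*Proof.* For a touched block of type $j$, consider the cheapest set of blocks inside it, possibly the block itself, whose union contains all its active days. Write the expected cost of their sites as $M^{j-1}u_j$. Then $u_1=1$ and $u_j\le1$.

After seeing only $G$, we may either take the whole block or treat its $G$ touched children separately. Hence
$$u_j\le\mathbb E\min\{1,\;u_{j-1}G/M\}.$$
Let $\xi$ be exponential with mean $1$. Since $p^i\le e^{-i/M}$, the variable $G$ is stochastically dominated by $\lceil M\xi\rceil\le1+M\xi$. Therefore
$$u_j\le\frac1M+\varphi(u_{j-1}),\qquad\text{where }\varphi(u)=\mathbb E\min\{1,u\xi\}=u(1-e^{-1/u}).$$
The first expression for $\varphi$ shows that it is nondecreasing and $1$-Lipschitz. The second shows that $\varphi(1/s_j)=1/s_{j+1}$. By induction, $u_j\le1/s_j+(j-1)/M$.

The sites of the chosen blocks give a solution that follows the suggestions. By Lemma 4, its expected connection cost is at most $\nu^{k-1}/L\le M^{k-1}/L$. ∎

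By Lemmas 7 and 8, the consistency of any randomized algorithm is at least
$$\frac{(1-p^N)^{k-1}}{1/s_k+(k-1)/M+1/L}.$$
Letting $N\to\infty$ and then $M,L\to\infty$ gives the lower bound $s_k$.

It remains to estimate $s_k$. From $s_{j+1}\ge s_j+s_je^{-s_j}$ we get $e^{s_{j+1}}\ge e^{s_j}+s_j$. Since $s_j\ge1$, this gives $e^{s_j}\ge j+1$, that is, $s_j\ge\ln(j+1)$. Using the same recurrence again,
$$e^{s_k}\ge\sum_{j=1}^{k-1}\ln(j+1)=\ln(k!)\ge\tfrac12k\ln k .$$
Hence $s_k\ge\ln k+\ln\ln k-1$.

**Known Sites.** Put $h=\lfloor\log_2k\rfloor$ and fix an integer $L\ge2$. Take a complete binary tree of depth $h$ in which every edge entering depth $i$ has length $L^{-i}$. The sites are the leaves, each of cost $1$, and every client receives all of them as suggestions. Choose a uniformly random leaf $z$. In phase $i=1,\dots,h$, send $L^i$ clients to the ancestor of $z$ at depth $i$.

Opening only $z$ costs at most $1+2h/L$. Say that a leaf *covers* a phase if it is open at the end of the phase and lies in the subtree of that phase's node. An uncovered phase costs at least $L^i\cdot L^{-i}=1$ in connections. A leaf opened in phase $i$ covers phase $i+j$ with conditional probability at most $2^{-j}$, so it covers at most two phases in expectation. The expected cost is therefore at least $h/2$. Letting $L\to\infty$ finishes the proof. ∎

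## Proof of Theorem 7

**Lower Bound.** Each $\mathrm{SOL}_j$ follows the suggestions, so $\mathrm{cost}(\mathrm{ADV})$ is at most the average in Lemma 5. Letting $M,L\to\infty$ shows that no deterministic algorithm has consistency below $k$.

**Upper Bound.** We use plain dual ascent. Keep a payment $\pi_f$ for each site, initially $0$. For client $v_t$, let
$$r_t=\min_{f\in P_t}\big(d(v_t,f)+c_f-\pi_f\big),$$
and let $g_t$ attain the minimum. Add $(r_t-d(v_t,f))_+$ to $\pi_f$ for every $f\in P_t$. Then open $g_t$ and assign $v_t$ to it.

The choice of $r_t$ keeps $\pi_f\le c_f$ for all $f$. Thus (S1) holds for the whole sequence, and the last paragraph of the proof of Lemma 6 gives $\sum_tr_t\le\mathrm{cost}(\mathrm{ADV})$.

Every opened site has $\pi_f=c_f$, so the total cost is at most
$$\sum_t\Big(d(v_t,g_t)+\sum_{f\in P_t}(r_t-d(v_t,f))_+\Big).$$
In step $t$, the distance $d(v_t,g_t)$ and the term for $g_t$ add up to $r_t$. Each of the at most $k-1$ other terms is at most $r_t$. The total cost is therefore at most $k\sum_tr_t\le k\,\mathrm{cost}(\mathrm{ADV})$. ∎
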